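# When Fenton's approximation of a lognormal chance constraint is safe

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fenton's approximation replaces a sum of lognormal random variables by one lognormal with the same mean and variance. We ask whether a long-only portfolio that satisfies the resulting explicit constraint must satisfy the true chance constraint. For independent returns we prove that it must whenever the significance level is below a very small absolute constant, whatever the number of assets and their parameters. Bounded volatilities give practical levels, also for returns correlated through nested factors with unit loadings. The approximation is then safe at all levels up to 10%, 5% and 1% if the volatilities are at most 0.10, 0.24 and 0.45, respectively. As the volatility bound tends to zero, the guaranteed level tends to $\Phi(-1)\approx 15.9\%$, which is best possible. If negative correlation is allowed, no level below one half is safe for all models. The proofs compare the Lévy measure of a sum of independent lognormals with that of its approximation.

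**Key words:** Chance Constraints, Safe Approximation, Fenton–Wilkinson Method, Lognormal Sums, Generalized Gamma Convolutions

## 1 Introduction

Our subject is the portfolio constraint

$$\mathsf{Prob}\{r^Tx\ge v\}\ge 1-\alpha. \tag{1.1}$$

Here $x\in\mathbb R^n_+\setminus\{0\}$ is the vector of holdings, $\alpha\in(0,1/2)$, and $(\ln r_1,\dots,\ln r_n)$ is a normal vector. The distribution of $S:=r^Tx$ has no closed form. Fenton's method [7], extended to correlated terms in [1], uses in its place

$$\hat S:=m\,e^{sZ-s^2/2},\qquad m:=\mathbb E S,\quad V:=\operatorname{Var}S,\quad s^2:=\ln(1+V/m^2),$$

where $Z$ is standard normal. Let $\Phi$ be the distribution function of $Z$, and let $\Phi(-z_\alpha)=\alpha$. Then (1.1) is replaced by

$$v\le m\,e^{-z_\alpha s-s^2/2}. \tag{1.2}$$

In the terminology of chance constrained programming (cf. [12]), the approximation is *safe* if (1.2) implies (1.1). Pagnoncelli, Ahmed and Shapiro [13] applied (1.2) to ten stocks and found its solutions to be conservative. Matching two moments gives no obvious reason for the error to have a fixed sign. We ask when it does.

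The results known to us do not decide this. The left tail asymptotics of Gulisashvili and Tankov [8] concern a fixed sum as $v\to0$, and give no level that works for all portfolios. The closest uniform result is due to Liu and Xie [11, Theorem 1.1], who deduce from Ehrhard's inequality that $\mathbb ES^{-p}\le\mathbb E\hat S^{-p}$ for $p>0$. A related tail bound is [3, Proposition 2.6]. By Markov's inequality, (1.2) therefore limits the violation probability to $e^{-z_\alpha^2/2}$, which is $0.44$ for $\alpha=0.10$. These bounds hold for every covariance matrix, and we shall see that no bound of that generality can give the nominal value $\alpha$.

We obtain the nominal value in two settings, at levels that do not depend on $n$ or $x$. Theorem 1 and its corollary treat nested factor models with unit loadings and bounded volatilities. The level they give is optimal in the small volatility limit. Theorem 2 treats independent returns with arbitrary volatilities, at a level that is universal but very small.

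The main new ingredient is Proposition 2. For independent terms, it says that the log-Laplace transforms of $\hat S$ and $S$ differ by $\lambda^3$ times a completely monotone function. We then interpolate between the two infinitely divisible laws, as in [10], and reduce the problem to locating an inflection point of a density. Reductions of tail comparisons to modes and inflection points were used for gamma sums by Székely and Bakirov [14] and by Hallman [9].

Section 2 develops these tools and Section 3 applies them to portfolios. Section 4 gives numerical levels and two counterexamples. Section 5 states what remains open.

The following notation is used. For a nonnegative random variable $Y$ we put $K_Y(\lambda):=\ln\mathbb Ee^{-\lambda Y}$, $\lambda>0$. Its cumulants are $\kappa_p(Y)$, and $\hat Y$ is a lognormal variable with the same mean and variance. Positive constants count as lognormal. We write $D:=\lambda\,\partial/\partial\lambda$. By $\mathcal C_j$ we denote the set of functions $\lambda^jC(\lambda)$ with $C$ completely monotone, that is, the Laplace transform of a positive measure on $[0,\infty)$. Each $\mathcal C_j$ is a convex cone, closed under pointwise limits and rescaling of $\lambda$, and $\mathcal C_i\mathcal C_j\subset\mathcal C_{i+j}$.

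## 2 Theoretical background

A nonnegative variable $Y$ with finite mean is a *generalized gamma convolution* (GGC) if

$$-K_Y'(\lambda)=\int_{[0,\infty)}\frac{\pi(da)}{1+\lambda a} \tag{2.1}$$

for a finite positive measure $\pi$ (see [4]). In that case $\kappa_p(Y)=(p-1)!\int a^{p-1}\pi(da)$. A sum of independent gamma variables with shapes $\nu_j$ and scales $a_j$ corresponds to masses $\nu_ja_j$ at the points $a_j$. An atom at zero corresponds to an added constant. The class is closed under independent sums and under convex combinations of log-Laplace transforms.

We use two deeper facts. Every lognormal variable is a GGC (Thorin [15]), and the product of two independent GGCs is a GGC (Bondesson [5]).

We say that $Y$ is *convex below* $y_0$ if $\mathbb E\chi''(Y)\ge0$ for every smooth $\chi\ge0$ with compact support in $(-\infty,y_0)$. For a continuous density this means convexity on that half-line. The property is preserved by weak limits and by adding an independent nonnegative variable.

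**Proposition 1** *Let $Y$ be a GGC with mean $m$ and finite variance $V$. Suppose that*

$$\kappa_p(Y)\le 2(p-1)!\,\eta^pV^{p/2}$$

*for some integer $p\ge2$ and some $\eta\in[0,1/\sqrt2]$. Then $Y$ is convex below $m-(\eta+\sqrt{1-\eta^2})\sqrt V$. In particular, taking $p=2$, it is always convex below $m-\sqrt{2V}$.*

**Proof.** First let $Y$ be a finite gamma sum of total shape $\nu>3$. Its density $f$ is $y^{\nu-1}$ times an entire function that is positive at zero. Thus $f\in C^2(\mathbb R)$, and $f''>0$ immediately to the right of zero. Let $f_j$ be the density of $Y+a_jE$, with $E$ an independent standard exponential. Laplace transforms show that $f=f_j+a_jf_j'$ and

$$yf(y)=\sum_j\nu_ja_jf_j(y),\qquad (m-y)f(y)=\sum_j\nu_ja_j^2f_j'(y). \tag{2.2}$$

The first identity is the integral equation familiar from the study of unimodality [16].

From now on let $y$ be the smallest positive zero of $f''$, which exists because $f$ is integrable. Put $d:=m-y$. Since $f'$ is positive and increasing on $(0,y]$,

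$$\tau_j:=\frac{a_jf_j''(y)}{f'(y)}=1-\frac{f_j'(y)}{f'(y)}\in[0,1].$$

Let $M_l:=\sum_j\nu_j\tau_ja_j^l$. Differentiating the first identity in (2.2) twice gives $M_0=2$. The second identity and its derivative give

$$d\,f(y)=(V-M_2)f'(y),\qquad d\,f'(y)-f(y)=M_1f'(y).$$

Hence $d^2-dM_1+M_2=V$. Put $\bar a:=M_1/2$. The weights $\nu_j\tau_j/2$ sum to one, so Jensen's inequality yields

$$\bar a^{\,l}\le \frac{M_l}{2}\le\frac{\kappa_l(Y)}{2(l-1)!}.$$

The case $l=2$ gives $(d-\bar a)^2=V-M_2+\bar a^2\le V-\bar a^2$, and the case $l=p$ gives $\bar a\le\eta\sqrt V$. The function $a+\sqrt{V-a^2}$ increases on $[0,\sqrt{V/2}]$. Therefore $d\le(\eta+\sqrt{1-\eta^2})\sqrt V$, as required.

In general we may assume $V>0$. Approximate $\pi$ weakly by finitely supported measures on $(0,\infty)$, with convergence of the moments up to order $p-1$. Add to each approximation a gamma variable of shape 4 whose scale tends to zero. The first part applies to these sums, with $\eta$ replaced by the smaller of $1/\sqrt2$ and their own value of $[\kappa_p/(2(p-1)!)]^{1/p}\kappa_2^{-1/2}$. These numbers converge to a limit not exceeding $\eta$, and the assertion follows. ∎

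We turn to the lognormal family. Let $K(t,\lambda)$ be the log-Laplace transform of $e^{\sqrt tZ-t/2}$. For $\mu>0$ and $b\ge0$ define the following function of $\lambda$:

$$H(\mu,b):=\mu^{-1}K\big(\ln(1+b/\mu),\,\mu\lambda\big).$$

Thus $\mu H(\mu,b)$ is the log-Laplace transform of the lognormal with mean $\mu$ and variance $\mu b$.

**Proposition 2** *For $b>0$, both $\partial_\mu H$ and $-\partial_b^2H$ belong to $\mathcal C_3$. Consequently, if $X$ is a finite sum of independent lognormals, each with mean at most $\mu$, then*

$$(\mathbb EX)\,H\big(\mu,\operatorname{Var}X/\mathbb EX\big)-K_X\in\mathcal C_3. \tag{2.3}$$

*In particular, $K_{\hat X}-K_X\in\mathcal C_3$.*

**Proof.** Fix $t>0$ and put $q:=e^t$ and $L:=e^K$. Primes denote derivatives in $\lambda$. Size biasing a lognormal rescales it (see [2]), which gives $-L'(\lambda)=L(q\lambda)$. Also $\partial_tL=\lambda^2L''/2$. Put

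$$G(\lambda):=-K'=L(q\lambda)/L(\lambda),\qquad G_q(\lambda):=qG(q\lambda).$$

Then $L''/L=GG_q$, and so

$$K''=G(G_q-G),\qquad T:=\partial_tK=\tfrac12\lambda^2(K''+K'^2)=\tfrac12\lambda^2GG_q. \tag{2.4}$$

By Thorin's theorem, $G$ has the form (2.1). The measure $\pi$ has no atom at zero, since the lognormal takes arbitrarily small values. Thus $G$ is the Laplace transform of the positive, decreasing and convex function

$$k(y):=\int a^{-1}e^{-y/a}\pi(da),$$

and $G_q$ is the Laplace transform of $k(y/q)$.

*The derivative in $\mu$.* We have $\partial_\mu H=\mu^{-2}N(\mu\lambda)$, where $t=\ln(1+b/\mu)$ and

$$N:=(D-1)K-(1-q^{-1})T.$$

By (2.4),

$$DN=\lambda^2G(\lambda)\,[G(q\lambda)-G(\lambda)]-\tfrac12(1-q^{-1})\lambda^3(GG_q)'.$$

Moreover,

$$G(q\lambda)-G(\lambda)=\lambda\int_1^qG'(h\lambda)\,dh=-\lambda\int_0^\infty e^{-\lambda w}\,w\int_{1/q}^1k(hw)\,dh\,dw.$$

Hence $DN/\lambda^3$ is the Laplace transform of

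$$g(y):=\int_0^yk(y-w)\Big[\tfrac12(1-q^{-1})\,y\,k(w/q)-w\int_{1/q}^1k(hw)\,dh\Big]dw.$$

By convexity of $k$, the inner integral is at most $\frac12(1-q^{-1})[k(w)+k(w/q)]$. It follows that

$$\begin{aligned}\frac{2g(y)}{1-q^{-1}}&\ge\int_0^yk(y-w)\big[(y-w)k(w/q)-wk(w)\big]dw\\&=\int_0^y(y-w)k(y-w)\big[k(w/q)-k(w)\big]dw\ \ge\ 0.\end{aligned}$$

The equality comes from substituting $y-w$ for $w$ in the second term. The last inequality holds because $k$ decreases. Thus $DN\in\mathcal C_3$. Since $N(0+)=0$, we also have $N(\lambda)=\int_0^1(DN)(h\lambda)\,dh/h\in\mathcal C_3$.

*The second derivative in $b$.* We have

$$-\partial_b^2H=\mu^{-1}(\mu+b)^{-2}\,(T-\partial_tT)(\mu\lambda).$$

Put $u:=\lambda G=\int_0^\infty(1-e^{-\lambda y})(-k'(y))\,dy$. Both $u$ and $Du$ belong to $\mathcal C_1$. Since $2T=u(\lambda)u(q\lambda)$, both $T$ and $DT$ belong to $\mathcal C_2$. Differentiating $T=\frac12\lambda^2(K''+K'^2)$ in $t$ gives $\partial_tT=\frac12D(D-1)T-u\,DT$. Therefore

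$$T-\partial_tT=\tfrac12(2-D)(1+D)T+u\,DT.$$

The last term belongs to $\mathcal C_3$. So does the first, because $(1+D)T=\lambda^2C$ with $C$ completely monotone, and $(2-D)(\lambda^2C)=-\lambda^3C'$.

*The sum.* Let the terms of $X$ have means $m_i$ and variances $m_ib_i$, and put $b:=\sum_im_ib_i/\sum_im_i$. We may assume $b>0$. The function in (2.3) equals

$$\sum_im_i\big[H(\mu,b_i)-H(m_i,b_i)\big]+\sum_im_i\big[H(\mu,b)+(b_i-b)\partial_bH(\mu,b)-H(\mu,b_i)\big].$$

The brackets in the first sum are integrals of $\partial_\mu H$. By Taylor's formula, those in the second are integrals of $-\partial_b^2H$ against nonnegative weights. Terms with $b_i=0$ are covered by continuity. This proves (2.3), and $\mu=\mathbb EX$ gives the last assertion. ∎

For $X$ as above and $\theta\in[0,1]$, let $X_\theta$ be a GGC with log-Laplace transform $\theta K_X+(1-\theta)K_{\hat X}$. It has the same mean and variance as $X$.

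**Proposition 3** *We have $0\le\kappa_j(X_\theta)\le\kappa_j(X)$ for all $j$. Moreover, there is a finite positive measure $\rho$ on $[0,\infty)$ such that*

$$\mathbb E\varphi(X)-\mathbb E\varphi(\hat X)=\int_0^1\!\!\int\mathbb E\varphi'''(X_\theta+w)\,\rho(dw)\,d\theta \tag{2.5}$$

*for every smooth $\varphi$ that vanishes for large positive arguments.*

**Proof.** By Proposition 2, $K_{\hat X}-K_X=\lambda^3\int e^{-\lambda w}\rho(dw)$ with $\rho\ge0$. The left side is smooth on $[0,\infty)$ and is $O(\lambda^3)$ at zero. Hence $\rho$ has finite moments of all orders, including order zero. Comparing Taylor coefficients gives

$$\kappa_j(X)-\kappa_j(\hat X)=j(j-1)(j-2)\int w^{j-3}\rho(dw)\ge0,\qquad j\ge3.$$

The cumulants of a GGC are nonnegative, so the first assertion follows.

For $\varphi(y)=e^{-\lambda y}$, identity (2.5) is the fundamental theorem of calculus applied to $\theta\mapsto\mathbb Ee^{-\lambda X_\theta}$. Both sides of (2.5) define tempered distributions supported on $[0,\infty)$. They have the same Laplace transform, so they coincide. ∎

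## 3 Safety of the portfolio constraint

We first describe the covariance structure and bound the cumulants of a portfolio. We then prove the tail comparison, and finally remove all volatility restrictions in the independent case.

### 3.1 The model

We use the following condition.

**(A)** There is a family $\mathcal B$ of nonempty subsets of $\{1,\dots,n\}$, any two of which are nested or disjoint, and there are independent normal variables $\xi_B$, possibly constant, such that $\ln r_i=\sum_{B\in\mathcal B,\,B\ni i}\xi_B$.

For example, a log-return may be the sum of a market term, a sector term and an individual term. By adding zero terms, we may assume that $\mathcal B$ contains all singletons and the whole set. If it contains nothing else, we speak of a *one-factor model*. This includes independent returns.

Let $\sigma>0$ be a bound on the volatilities, so that $\operatorname{Var}\ln r_i\le\sigma^2$ for all $i$. Put $\omega:=e^{\sigma^2}-1$ and, for integers $p\ge2$,

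$$\eta_p:=\left[\frac{p^{p-2}(1+\omega)^{(p-1)(p-2)/2}\,\omega^{(p-2)/2}}{2(p-1)!}\right]^{1/p},\qquad \eta:=\min_p\eta_p,\qquad c(\sigma):=\eta+\sqrt{1-\eta^2}.$$

The minimum is attained because $\eta_p\to\infty$. Since $\eta_2=1/\sqrt2$, and $\eta_3\to0$ as $\sigma\to0$,

$$1\le c(\sigma)\le\sqrt2,\qquad \lim_{\sigma\to0}c(\sigma)=1.$$

**Proposition 4** *Jointly lognormal variables $Y_i$ whose logarithms have nonnegative covariances have nonnegative joint cumulants. If also $\operatorname{Var}\ln Y_i\le\sigma^2$, then their finite sum $Y$ satisfies*

$$\kappa_p(Y)\le2(p-1)!\,\eta_p^p\,(\operatorname{Var}Y)^{p/2}.$$

**Proof.** We use the classical connected graph expansion. Put $m_i:=\mathbb EY_i$ and $e_{ij}:=\exp\operatorname{Cov}(\ln Y_i,\ln Y_j)-1\ge0$. Then

$$\mathbb E\,Y_{i_1}\cdots Y_{i_p}=\prod_am_{i_a}\prod_{a<b}(1+e_{i_ai_b}).$$

Expanding the last product gives a sum over all graphs on $\{1,\dots,p\}$. The joint cumulant is the same sum restricted to connected graphs, so it is nonnegative.

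Under the variance bound, $e_{ij}\le\omega$. Every connected graph contains a spanning tree. The sum over connected graphs is therefore at most $(1+\omega)^{(p-1)(p-2)/2}$ times the sum over the $p^{p-2}$ trees.

Fix a tree and sum over $i_1,\dots,i_p$, removing one leaf at a time. Each of the first $p-2$ leaves contributes a factor

$$\sum_je_{ij}m_j=\operatorname{Cov}(Y_i/m_i,Y)\le\sqrt{\omega\operatorname{Var}Y}.$$

The last edge contributes $\sum_{i,j}m_im_je_{ij}=\operatorname{Var}Y$. ∎

### 3.2 Comparison of the left tails

**Theorem 1** *Suppose that* (A) *holds with volatilities at most $\sigma$, and that either $c(\sigma)\sqrt\omega\le1$ or the model is a one-factor model. Then for every portfolio $x\ge0$,*

$$\mathsf{Prob}\{S<v\}\le\mathsf{Prob}\{\hat S<v\}\qquad\text{for all } v\le m-c(\sigma)\sqrt V. \tag{3.1}$$

*In particular, in a one-factor model with arbitrary volatilities, the inequality holds for all $v\le m-\sqrt{2V}$.*

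**Proof.** Write $c:=c(\sigma)$ and $v_0:=m-c\sqrt V$. We may assume $v_0>0$ and discard the assets with $x_i=0$. We use induction on $n$, the case $n=1$ being trivial.

Let $B$ be a minimal member of $\mathcal B$ with at least two elements. Then $S=\Lambda X+R$, where

$$X:=\sum_{i\in B}x_ie^{\xi_{\{i\}}},\qquad \Lambda:=\exp\sum_{B'\supseteq B}\xi_{B'},\qquad R:=\sum_{i\notin B}x_ir_i.$$

The variable $X$ is a sum of independent lognormals and is independent of $(\Lambda,R)$. Take $\hat X$ and $X_\theta$ independent of all the factors, and put $\tilde S:=\Lambda\hat X+R$. This is a portfolio of fewer assets. It satisfies (A) and has mean $m$ and variance $V$. Its volatilities are at most $\sigma$, because the coefficient of variation of a sum of positive variables is at most the largest one among its terms. It therefore suffices to prove (3.1) with $\tilde S$ in place of $\hat S$.

Let $\chi\ge0$ be smooth with compact support in $(-\infty,v_0)$. Apply (2.5), conditionally on $(\Lambda,R)$, to $\varphi(y):=\int_{\Lambda y+R}^\infty\chi$. We obtain

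$$\int\chi(v)\big[\mathsf{Prob}\{\tilde S<v\}-\mathsf{Prob}\{S<v\}\big]dv=\int_0^1\!\!\int\mathbb E\big[\Lambda^3\chi''\big(\Lambda(X_\theta+w)+R\big)\big]\rho(dw)\,d\theta. \tag{3.2}$$

Weighting by $\Lambda^3/\mathbb E\Lambda^3$ shifts each $\xi_{B'}$ with $B'\supseteq B$ upward by three times its variance. Thus the integrand equals $\mathbb E\Lambda^3\cdot\mathbb E\chi''(S_\theta)$, where

$$S_\theta:=\beta\Lambda(X_\theta+w)+\sum_{i\notin B}\beta_ix_ir_i$$

with constants $\beta,\beta_i\ge1$. We show that $S_\theta$ is convex below $v_0$ for all $\theta$ and $w$.

First, $S_\theta$ is a GGC. Indeed, following the nested family $\mathcal B$ from its smallest members to the whole set builds $S_\theta$ out of GGCs by independent sums and products.

Next we bound its cumulants. Take $X_1=X$, so that Proposition 4 applies to $S_1$. The variables $S_\theta$ and $S_1$ have the same mean and variance. Conditionally on the factors other than $\xi_{\{i\}}$, $i\in B$, the cumulants of $S_\theta$ are

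$$C_1=\beta\Lambda(\mathbb EX+w)+\sum_{i\notin B}\beta_ix_ir_i,\qquad C_j=\kappa_j(X_\theta)(\beta\Lambda)^j,\quad j\ge2.$$

By the conditioning formula for cumulants [6], $\kappa_p(S_\theta)$ is the sum, over the partitions $\{A_1,\dots,A_l\}$ of $\{1,\dots,p\}$, of the joint cumulants of $C_{|A_1|},\dots,C_{|A_l|}$. This is a polynomial in the numbers $\kappa_j(X_\theta)$, and its coefficients are nonnegative by the first part of Proposition 4. Proposition 3 gives $\kappa_p(S_\theta)\le\kappa_p(S_1)$. By Propositions 1 and 4, $S_\theta$ is convex below $\mathbb ES_1-c\sqrt{\operatorname{Var}S_1}$.

It remains to check that this number is at least $v_0$. The difference $S_1-S$ is a nonnegative combination of $\Lambda$ and the $r_i$, whose coefficients of variation are at most $\sqrt\omega$. Hence $\mathbb ES_1\ge m$ and

$$\sqrt{\operatorname{Var}S_1}\le\sqrt V+\sqrt\omega\,(\mathbb ES_1-m).$$

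This suffices when $c\sqrt\omega\le1$. In a one-factor model, $S_1=\beta\Lambda(X+w)$ has a coefficient of variation no larger than that of $S=\Lambda X$. Then $\mathbb ES_1-c\sqrt{\operatorname{Var}S_1}\ge(\mathbb ES_1/m)\,v_0\ge v_0$.

Thus (3.2) is nonnegative for every such $\chi$. The bracket on its left side is left continuous in $v$, so it is nonnegative for all $v\le v_0$. ∎

To express the result in terms of $\alpha$, define

$$\zeta_c(s):=\frac1s\Big[-\ln\Big(1-c\sqrt{e^{s^2}-1}\Big)-\frac{s^2}2\Big]$$

for $c\ge1$ and $s>0$ with $c\sqrt{e^{s^2}-1}<1$. The right side of (1.2) is at most $m-c\sqrt V$ exactly when $z_\alpha\ge\zeta_c(s)$.

The function $\zeta_c(s)$ increases in both arguments. For monotonicity in $s$, put $h:=\sqrt{e^{s^2}-1}$ and observe that every term increases in

$$\zeta_c(s)=\frac{ch}s+\frac{c^2h^2-s^2}{2s}+\sum_{j\ge3}\frac{(ch)^j}{js}.$$

Every portfolio has $s\le\sigma$, and $S=\hat S$ when $s=0$. We therefore obtain the following.

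**Corollary 1** *Suppose that* (A) *holds with volatilities at most $\sigma$, and that $c(\sigma)\sqrt\omega<1$. Then (1.2) implies (1.1) whenever*

$$\alpha\le\alpha(\sigma):=\Phi\big(-\zeta_{c(\sigma)}(\sigma)\big).$$

*Moreover, $\alpha(\sigma)\to\Phi(-1)$ as $\sigma\to0$.*

### 3.3 Independent returns with arbitrary volatilities

Theorem 1 says nothing when $m\le c(\sigma)\sqrt V$. For independent returns, Proposition 2 also covers this case.

**Theorem 2** *There is an absolute constant $\alpha_0>0$ such that (1.2) implies (1.1) for all independent lognormal returns, all $n$, all $x\ge0$ and all $\alpha\le\alpha_0$. More precisely, the implication holds in each of the following cases:*

1. *$s\le0.45$ and $z_\alpha\ge2.24$;*
2. *$s>0$ and $z_\alpha\ge8.5\,s+(\ln6)/s$;*
3. *$s\ge5$ and $z_\alpha\ge3$.*

**Proof.** The three cases together show that $\alpha_0=\Phi(-43)$ will do. Case 1 follows from Theorem 1, since $\zeta_{\sqrt2}(0.45)<2.24$.

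For the other two, normalize $m=1$ and put $t:=s^2$, $z:=z_\alpha$ and $y:=e^{-zs-t/2}$. We must show that $\mathsf{Prob}\{S<y\}\le\Phi(-z)$. The inequality $e^{-\lambda w}\le(p/(e\lambda))^pw^{-p}$ gives, for all $t'\ge0$ and real $p>0$,

$$K(t',\lambda)\le p\ln\frac p{e\lambda}+\frac{t'p(p+1)}2. \tag{3.3}$$

*Case 2.* Put $\lambda:=6e^{9t}$, so that $y\le1/\lambda$. Use (3.2) with $X=S$, $\Lambda=1$ and $R=0$. It is enough to prove that every $X_\theta$ is convex below $1/\lambda$.

By (2.1), the function $u(h):=-hK_{X_\theta}'(h)$ is increasing and satisfies $u(h)\le h$. If $u(\lambda)<4$, then

$$-K_{X_\theta}(\lambda)=\int_0^\lambda u(h)\,\frac{dh}h\le4+4\ln(\lambda/4).$$

On the other hand, Proposition 2 and (3.3) with $p=8$ give

$$-K_{X_\theta}(\lambda)\ge-K(t,\lambda)\ge8+8\ln(\lambda/8)-36t.$$

The lower bound exceeds the upper bound by $4\ln(6e/16)>0$. Hence $u:=u(\lambda)\ge4$.

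Let $Y$ have log-Laplace transform $K_{X_\theta}(\lambda+\cdot)-K_{X_\theta}(\lambda)$. By (2.1), it is a GGC with mean $u/\lambda$ and variance at most $u/\lambda^2$. By Proposition 1, it is convex below $(u-\sqrt{2u})/\lambda\ge1/\lambda$. It has the same drift as $X_\theta$, and its Lévy measure is that of $X_\theta$ multiplied by $e^{-\lambda w}$. Thus $X_\theta$ is distributed as $Y$ plus an independent nonnegative variable, and is also convex below $1/\lambda$.

*Case 3.* Let $m_i$ be the mean of $x_ir_i$. We use the standard bounds

$$z\le\Phi'(z)/\Phi(-z)\le z+1/z,\qquad z>0. \tag{3.4}$$

Suppose first that all $m_i\le1/2$. By (2.3) with $\mu=1/2$, we have $K_S(\lambda)\le2K(t',\lambda/2)$, where $t'=\ln(1+2V)\le t+\ln2$. Take $p:=z/s$ and $\lambda:=2p/y$. Markov's inequality and (3.3) give

$$\ln\mathsf{Prob}\{S<y\}\le\lambda y+K_S(\lambda)\le-z^2+(p^2+p)\ln2\le-0.92z^2.$$

This is less than $\ln\Phi(-z)$ at $z=3$, and hence for all $z\ge3$ by (3.4).

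Suppose now that $m_1=1-\varepsilon=e^{-\delta}>1/2$. We may assume $\varepsilon>0$, and then $\delta\le1.39\,\varepsilon$. Let $F$ be the distribution function of $x_1r_1$, and put $t_1:=\operatorname{Var}\ln r_1$ and $R:=S-x_1r_1$. If $t_1=0$, then $S>1/2>y$, so let $t_1>0$. Independence gives

$$m_1^2e^{t_1}+\operatorname{Var}R\le e^t. \tag{3.5}$$

If $\operatorname{Var}R\ge4\varepsilon e^t$, then (3.5) and $4\varepsilon\ge1-m_1^4$ give $t_1\le t-2\delta$. The $\alpha$-quantile of $x_1r_1$ is then $e^{-\delta-t_1/2-z\sqrt{t_1}}\ge y$, and we are done.

Assume therefore that $\operatorname{Var}R<4\varepsilon e^t$. By (2.3) with $\mu=1$,

$$K_R(\lambda)\le\varepsilon K(t'',\lambda),\qquad t'':=\ln(1+\operatorname{Var}R/\varepsilon)\le t+\ln5.$$

By (3.5), $t_1\le t+2\delta$. Writing $F(y)=\Phi(-z_1)$, we get

$$z_1\ge\frac{zs-2\delta}{\sqrt{t+2\delta}}\ge z-\delta\Big(\frac2s+\frac zt\Big)\ge z\Big(1-\frac\varepsilon4\Big).$$

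Together with (3.4), this gives $\ln F(y)\le\ln\Phi(-z)+0.28\,\varepsilon z^2$.

The function $F$ is log-concave, being $\Phi$ composed with a concave function. Thus $F(y-w)\le F(y)e^{-\lambda w}$ for $w\ge0$, where

$$\lambda:=\frac{F'(y)}{F(y)}\ge\frac{z_1}{y\sqrt{t_1}}\ge\frac py,\qquad p:=\frac z{2s}.$$

With these values of $\lambda$ and $p$, (3.3) gives

$$K(t'',\lambda)\le p\ln y+\tfrac12(t+\ln5)\,p(p+1)=-\tfrac38z^2+\tfrac12(p^2+p)\ln5\le-0.33z^2.$$

Consequently,

$$\mathsf{Prob}\{S<y\}=\mathbb EF(y-R)\le F(y)\,e^{K_R(\lambda)}\le\Phi(-z)\,e^{-0.05\varepsilon z^2}\le\Phi(-z).\qquad∎$$

## 4 Numerical levels and counterexamples

The table evaluates Corollary 1. The first row uses $\eta_8<0.275$, and the others use $c(\sigma)\le\sqrt2$. Volatilities refer to the holding period.

| Volatility bound $\sigma$ | Bound on $c(\sigma)$ | Bound on $\zeta_{c(\sigma)}(\sigma)$ | Safe levels |
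|---|---|---|---|
| 0.10 | 1.24 | 1.278 | $\alpha\le0.10$ |
| 0.24 | $\sqrt2$ | 1.640 | $\alpha\le0.05$ |
| 0.45 | $\sqrt2$ | 2.240 | $\alpha\le0.01$ |

In a one-factor model, the last two rows require only that the portfolio parameter $s$ satisfy the bound. The individual volatilities may then be arbitrary.

**Example 1.** The limit $\Phi(-1)$ in Corollary 1 cannot be increased, even for two independent assets. Let $r_1=1$, $r_2=e^{\sigma Z-\sigma^2/2}$ and $x=(1/2,1/2)$, and write $z=z_\alpha$. Then $s=\sigma/2+O(\sigma^3)$, and the $\alpha$-quantiles of $S$ and $\hat S$ are, respectively,

$$1-\frac{z\sigma}2+\frac{(z^2-1)\sigma^2}4+O(\sigma^3),\qquad 1-\frac{z\sigma}2+\frac{(z^2-1)\sigma^2}8+O(\sigma^3).$$

If $\Phi(-1)<\alpha<1/2$, the second is larger for all small $\sigma$. Any $v$ strictly between them satisfies (1.2) and violates (1.1).

**Example 2.** Without a restriction on the covariance matrix, no level $\alpha<1/2$ is safe. Put $z:=z_\alpha$ and $a:=2z+2$, and let

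$$r_1=e^{Z-1/2},\qquad r_2=e^{-aZ-a^2/2},\qquad x=(1-\varepsilon,\varepsilon),\qquad v=e^{-z-1/2}.$$

Then $m=1$ and $\mathbb ES^2=e-2\varepsilon(e-e^{-a})+O(\varepsilon^2)$. For small $\varepsilon>0$ we have $s<1$, so (1.2) holds strictly.

At $Z=-z$ we have $r_1=v$ and $r_2=e^{-a}<v$. Hence there is $\gamma>0$ such that $S<v$ at $Z=-z+\gamma\varepsilon$ for all small $\varepsilon$. Also $S<v$ at $Z=-\ell$, where $\ell:=\ln(1/\varepsilon)/(2a)$, because $S$ tends to zero there. Since $S$ is convex in $Z$ and $\Phi(-\ell)=o(\varepsilon)$,

$$\mathsf{Prob}\{S<v\}\ge\Phi(-z+\gamma\varepsilon)-\Phi(-\ell)>\alpha.$$

Both strict inequalities survive a small perturbation that makes the covariance matrix nonsingular.

## 5 Conclusions

For independent returns, Fenton's constraint is safe below a universal level. For nested factor models with unit loadings and moderate volatilities, it is safe at the levels used in practice, and the limiting level $\Phi(-1)$ is exact. In these cases a portfolio satisfying (1.2) is feasible for (1.1) without Monte Carlo validation.

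Two questions remain open. The value $\alpha_0=\Phi(-43)$ establishes uniformity but has no practical use. The loss occurs for $0.45<s<5$, and we conjecture that Theorem 2 holds with $\alpha_0=\Phi(-1)$. Also, condition (A) excludes unequal factor loadings, and an estimated covariance matrix such as the one in [13] need not satisfy it. We do not know whether nonnegative correlations alone are sufficient.
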